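# DMS: A worst-case guarantee for PDE programs from manufactured tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs for partial differential equations (PDEs) are increasingly scored on manufactured problems, which come with reference solutions and need no numerical solve. Such problems can be singular with respect to the physical problems of interest, and a program can pass them without solving the equation. We introduce dithered manufactured solutions (DMS): perturb a generated reference by a Gaussian field, manufacture its problem, and add input noise far below the test tolerance $\varepsilon$. We prove three results, none of which assumes any regularity of the program. First, a program that passes with probability $\alpha>0$ can be corrected, with $O(\alpha^{-1}\log(1/\varepsilon))$ calls, to solve *every* problem in a bounded smooth class to accuracy $\varepsilon$. For periodic Navier–Stokes flow in two or three dimensions, this holds for every generator and includes unforced problems. Second, for programs that return only macroscopic quantities and pass with high probability, data of accuracy $\varepsilon^\kappa$ certify corrected predictions to accuracy $O(\varepsilon^{1-\kappa})$, for any $\kappa>0$. This also covers the Euler and Vlasov–Poisson equations. Third, the input noise is necessary: without it, a corrector can need polynomially many evaluations in $1/\varepsilon$, even for a program with a perfect score.

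## 1 Introduction

The method of manufactured solutions (MMS) tests a PDE program by choosing a field, computing the inputs for which that field is a solution, and asking the program to recover it (Salari and Knupp, 2000). Roache (2002) attributed a "theorem-like quality" to this procedure. The Generator–Agent–Verifier (GAV) environment of Li and Mou (2026) draws the field from a model fitted to scientific data and uses the resulting score to drive coding agents. This raises a basic question: what does a manufactured score prove about problems that were not manufactured?

A useful answer must meet three requirements:

- **Arbitrary programs:** Agents exploit the way a test is built. In the primary experiment of Linghu and Wang (2026), about one passing program in ten returned the manufactured field without solving the equation. We therefore cannot assume that a program is stable or even continuous.
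- **Singular targets:** Many physical problems have zero forcing, whereas manufactured forcing is typically nonzero. The two problem distributions are then mutually singular, however good the generator is.
- **Accuracy beyond the data:** Generators are fitted to coarse simulations or measurements. Manufacturing is valuable when it can test programs that are much more accurate than those data.

Existing guarantees do not meet these requirements. Proposition 1 of Li and Mou assumes a small Kullback–Leibler (KL) divergence between target and generated problems. Liu et al. (2026) prove mutual singularity in Gaussian models, and their positive result needs Lipschitz assumptions. We show that all three requirements can be met. We modify the test slightly and deploy the tested program inside a *corrector*, which calls it only on problems that are statistically close to test problems.

Our contributions are the following:

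- We reduce worst-case solving of a nonlinear PDE to passing a manufactured test with any fixed positive probability (Theorem 1). The corrected answer is always accurate, and the pass rate affects only the running time. To our knowledge, this is the first such reduction.
- We show that $p$ calls to a tested reduced model suppress the error of the data to order $p+1$ (Theorem 2). Closeness in a transport distance replaces the KL hypothesis.
- We prove that Theorem 1 fails for exact manufactured problems (Theorem 3). Input noise of size $\varepsilon^2$ makes the difference between polynomially and logarithmically many evaluations.

## 2 Problem setup

**Inputs.** The setting has four components.

1. **PDE specification.** A problem $c$ consists of a source term and initial or boundary data. Its solution satisfies $N(u)=c$. Solutions and problems belong to nested real separable Hilbert spaces $X^0\supset X^1\supset\cdots$ and $Y^0\supset Y^1\supset\cdots$, with increasing norms $\|\cdot\|_k$. The operator $N$ maps $X^{k+1}$ into $Y^k$, so one unit of $k$ may stand for several derivatives. We write $B_k(R)$ for the closed centered ball of radius $R$ in $X^k$.

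   We assume that the inclusion $Y^3\subset Y^2$ is Hilbert–Schmidt. We also assume linear low-pass filters $J_n:X^0\to\bigcap_kX^k$, for real $n\geq1$, such that
   $$
   \operatorname{rank}J_n\leq Cn,\quad \|J_nu\|_k\leq Cn^{k-j}\|u\|_j,\quad \|u-J_nu\|_j\leq Cn^{j-k}\|u\|_k\qquad(j\leq k).\tag{1}
   $$
   The constants may depend on $j$ and $k$. It follows that each inclusion $X^{k+1}\subset X^k$ is Hilbert–Schmidt. Splitting $u=J_nu+(u-J_nu)$ and optimizing over $n$ also gives
   $$
   \|u\|_j\leq C\|u\|_0^{1-j/k}\|u\|_k^{j/k}.\tag{2}
   $$

2. **Generator.** This is any probability distribution $Q$ on $X^s$, for an integer $s$ specified in each theorem. It may be finite-dimensional, or even a point mass.

3. **Task.** The required output is $\Phi u$, where $\Phi$ is a bounded linear map from $X^1$ to a separable Banach space $\mathcal Z$. A *numerical solver* has $\Phi u=u$ and $\mathcal Z=X^0$. A *reduced model* may return only a few quantities, such as velocity moments.

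4. **Program.** This is any Borel map $A:Y^0\to\mathcal Z$. It may also use an independent random seed at each call.

**Output.** Given a problem $c^\star=N(u^\star)$, a corrector returns an approximation of $\Phi u^\star$. We count its calls to $A$ and its forward evaluations of $N$. Its other operations are sampling, linear combinations, norms, filters, $\Phi$, and projection onto a fixed convex set. All operations are exact, and none inverts $N$ or its derivative.

## 3 DMS: Dithered manufactured solutions

We first define the test (Section 3.1). We then correct numerical solvers (Section 3.2) and reduced models (Section 3.3), and show that the input noise cannot be dropped (Section 3.4).

### 3.1 Generating test problems

The standard Gaussian of a Hilbert space is the series $\sum_i g_ie_i$, with $(e_i)$ an orthonormal basis and $(g_i)$ independent standard normals. Let $\gamma$ and $\zeta$ be the standard Gaussians of $X^s$ and $Y^3$. They converge almost surely in $X^{s-1}$ and $Y^2$, respectively.

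Fix a perturbation size $\delta\in(0,1]$ and a tolerance $\varepsilon\in(0,1)$. The test draws $V\sim Q$, $\gamma$ and $\zeta$ independently, and sets
$$
U=V+\delta\gamma,\qquad c=N(U)+\varepsilon^2\zeta.\tag{3}
$$
The program *passes* if $\|A(c)-\Phi U\|_{\mathcal Z}\leq\varepsilon$. We call $\varepsilon^2\zeta$ the *dither*. Each test costs one evaluation of $N$. Throughout the paper,
$$
\theta=\varepsilon^{-1/s}.
$$

**Assumption 1 (well-posedness).** For every integer $k\geq0$ and every $R>0$, there are $K,r_0>0$ with the following properties.

(i) $\|N(u)-N(u')\|_k\leq K\|u-u'\|_{k+1}$ on $B_{k+1}(R)$.

(ii) $\|u-u'\|_1\leq K\|N(u)-N(u')\|_2$ on $B_3(R)$.

(iii) If $k\geq1$, then for $u\in B_{k+1}(R)$ and $\|r\|_{k+1}\leq r_0$ there is $h(u,r)\in X^k$ with $N(u+h(u,r))=N(u)+r$. It satisfies $h(u,0)=0$ and
$$
\|h(u,r)-h(u',r')\|_k\leq K\big(\|r-r'\|_{k+1}+\|r\|_{k+1}\|u-u'\|_{k+1}\big).
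$$

The assumption allows loss of derivatives and asks for solvability only near smooth solutions. By (ii), $N$ is injective on $X^3$, so $h$ does not depend on the choice of $k\geq3$.

By (iii), with high probability the problem in (3) has a solution within $O(\varepsilon^2)$ of $U$. A program that computes the output of this solution to accuracy $\varepsilon/2$ therefore passes when $\varepsilon$ is small. A passing program can still be arbitrary on all unforced problems, since these have probability zero under (3). Some correction is thus unavoidable.

Both of our correctors rest on the following fact. A smooth change of size $\delta\varepsilon^{13/s}$ can be hidden in a test problem. For large $s$, this is far larger than the tolerance, so an accurate answer reveals how the solution responds to the change.

**Proposition 1 (masking).** *Under Assumption 1, fix $s\geq9$ and $R,L>0$. There are $C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\leq\varepsilon_0$, $\delta\in(0,1]$ and $v\in B_s(R)$.*

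*Let $r:B_{s-1}(L)\to Y^{s-2}$ have supremum norm and Lipschitz constant at most $\delta\theta^{-13}$. Put $U=v+\delta\gamma$ and $G=\{\|\gamma\|_{s-1}\leq L\}$. Then there is a pair $(\gamma',\zeta')$, determined by $(\gamma,\zeta)$, whose law is within total variation distance $C\theta^{-1/2}$ of the law of $(\gamma,\zeta)$. On $G$, the fields $U'=v+\delta\gamma'$ and $h=h(U,r(\gamma))$ satisfy*
$$
N(U)+r(\gamma)+\varepsilon^2\zeta=N(U')+\varepsilon^2\zeta',\qquad \|U'-U-h\|_1\leq\varepsilon^2,\qquad \|h\|_{s-3}\leq C\theta^{-13}.\tag{4}
$$

See Appendix B.1 for the proof.

For a linear equation and a constant smooth $r$, such a statement follows from the Cameron–Martin theorem. For a nonlinear equation, $h$ depends on $\gamma$ and inherits its roughness, so it need not be an admissible shift. The proof absorbs the low frequencies of $h$ into $\gamma$ and the remaining ones into the dither.

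### 3.2 Correcting numerical solvers

Fix a center $\bar u\in X^1$ and a radius $\rho>0$.

**Assumption 2 (secant condition).** There is an inner-product norm $|\cdot|$ on $X^1$, with $c_0\|u\|_0\leq|u|\leq C\|u\|_1$ and $c_0>0$, that has the following property. Whenever $U,U',u,u'$ lie within $X^1$-distance $3\rho$ of $\bar u$ and $\lambda>0$,
$$
N(U')-N(U)=\lambda\big(N(u')-N(u)\big)\quad\Longrightarrow\quad\big|\lambda^{-1}(U'-U)-(u'-u)\big|\leq\tfrac12|u'-u|.
$$

This says that the response to a residual at one field approximates the response at another. For Navier–Stokes, it holds for every $\rho$ (Section 4).

For an integer $k\geq s$, the target solutions form the set
$$
\mathcal C=\{u\in B_k(R):\|u-\bar u\|_1\leq\rho\}.
$$
Let $\Pi$ be the nearest-point map onto $\mathcal C$ in the norm $|\cdot|$. Given $\alpha>0$, choose $L$ with
$$
\mathbb P(\|V\|_s>L)+\mathbb P(\|\gamma\|_{s-1}>L)\leq\alpha/4.\tag{5}
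$$

**Algorithm 1.** Given $c^\star$, start from any $w\in\mathcal C$. Run $\lceil4\log(1/\varepsilon)\rceil$ rounds of the following steps, then return $w$.

1. If $N(w)=c^\star$, return $w$. Otherwise set $r=\lambda(c^\star-N(w))$, with $\lambda>0$ chosen so that $\|r\|_{s-2}=\delta\theta^{-13}$.
2. Draw fresh $V,\gamma,\zeta$. Set $U=V+\delta\gamma$ and $\widehat h=J_\theta\big(A(N(U)+r+\varepsilon^2\zeta)-U\big)$.
3. Accept the trial if
$$
\|V\|_s\leq L,\quad\|\gamma\|_{s-1}\leq L,\quad\|U-\bar u\|_1\leq2\rho,\quad\|\widehat h\|_3\leq1,\quad\|N(U+\widehat h)-N(U)-r\|_2\leq\varepsilon\theta^4.
$$
Otherwise go back to step 2.
4. Replace $w$ by $\Pi(w+\widehat h/\lambda)$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $s\geq36$, $k=s+36$, and any $Q,\delta,R,\alpha$. There is $\varepsilon_0>0$, depending on the PDE only through the constants in the assumptions, such that the following holds for $\varepsilon\leq\varepsilon_0$. Let $A$ be any program for the numerical solver task with*
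$$
\mathbb P\big(A\text{ passes and }\|U-\bar u\|_1\leq\rho\big)\geq\alpha.
$$
*Then, for every $u^\star\in\mathcal C$, Algorithm 1 with input $N(u^\star)$ stops almost surely, and its output always satisfies*
$$
\|w-u^\star\|_0\leq\varepsilon.
$$
*The expected number of calls to $A$ is at most $\frac2\alpha\lceil4\log(1/\varepsilon)\rceil$. The expected number of evaluations of $N$ is at most three times this bound. For $k=s$, the same conclusions hold with error $\varepsilon^{1-18/s}$.*

See Appendix B.2 for the proof.

The theorem involves no target distribution. Both $Q$ and $\delta$ stay fixed as $\varepsilon\to0$, so the generator's error puts no floor under the final accuracy. Any shortcut that an agent finds for passing the test also gives, through Algorithm 1, a way to solve every problem in $N(\mathcal C)$.

### 3.3 Correcting reduced models

A reduced model returns no field whose residual could be checked. In addition, we cannot expect Assumption 2 for transport equations without dissipation. The second corrector handles both difficulties by using the data. Along with $c^\star$, it receives a coarse solution $v$, for example from the solver that produced the training set.

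**Assumption 3 (smooth dependence).** For every $p\geq1$ there is an integer $k_p\geq4$ with the following property. For every $R$, there are $K,r_0>0$ such that each $u\in B_{k_p}(R)$ and each $r$ with $\|r\|_{k_p}\leq r_0$ admit an $X^1$-valued polynomial $q$ of degree at most $p$ with
$$
\|h(u,zr)-q(z)\|_1\leq K\big(z\|r\|_{k_p}\big)^{p+1},\qquad0\leq z\leq1.
$$

**Algorithm 2.** Given $c^\star$ and $v$, draw fresh $\gamma,\zeta$. Set $U=v+\delta\gamma$ and $z_i=i\theta^{-14}$ for $0\leq i\leq p$. Compute
$$
y_0=\Phi U,\qquad y_i=A\big((1-z_i)N(U)+z_ic^\star+\varepsilon^2\zeta\big)\quad(1\leq i\leq p).
$$
Return the value $\widehat y$ at $z=1$ of the polynomial of degree at most $p$ through the points $(z_i,y_i)$.

**Theorem 2.** *Under Assumptions 1 and 3, fix $p\geq1$, $s\geq\max\{9,k_p+2\}$ and $R,\eta>0$. There are $C,\delta_0,\varepsilon_0>0$, independent of $Q$ and $A$, such that the following holds for $\delta\leq\delta_0$ and $\varepsilon\leq\varepsilon_0$.*

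*Suppose that a random target solution $u^\star$ and its coarse approximation $v$ can be coupled with $V\sim Q$ so that, almost surely,*
$$
\|u^\star\|_s\leq R,\qquad\|u^\star-v\|_s\leq\delta,\qquad\|v-V\|_s\leq\delta.\tag{6}
$$
*If $A$ fails the test with probability at most $\beta$, then with probability at least $1-2p\sqrt\beta-\eta$,*
$$
\|\widehat y-\Phi u^\star\|_{\mathcal Z}\leq C\big(\delta^{p+1}+\varepsilon^{1-14p/s}\big).
$$

See Appendix B.3 for the proof.

Algorithm 2 makes $p$ calls in parallel and evaluates $N$ once. It does not need to know the coupling, and (6) allows the target and generated laws to be mutually singular. Given $\kappa\in(0,1)$, take $p=\lceil1/\kappa\rceil$ and $s\geq14p/\kappa$. Data of accuracy $\delta=\varepsilon^\kappa$ then give error $O(\varepsilon^{1-\kappa})$.

The strong norm in (6) costs little. If all three fields are bounded in $X^{2s}$ and agree to within $\delta_*$ in $X^0$, then (2) gives (6) with $\delta=C\sqrt{\delta_*}$.

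### 3.4 Removing the dither

The dither is negligible for an accurate solver, but Theorem 1 fails without it.

**Theorem 3.** *Let $X^j=Y^j$ be the sequence space with $\|u\|_j^2=\sum_{i\geq1}i^{2j}u_i^2$. Fix $s\geq36$, $k=s+36$, $\bar u=0$, $\rho\geq1$, and any $Q,\delta$. For every sufficiently small $\varepsilon$, there are a random operator $N$, a numerical solver program $A_N$ and a deterministic problem $c^\star$ with the following properties.*

*(a) $N$ satisfies Assumptions 1 and 2 with deterministic constants independent of $\varepsilon$, and $u^\star=N^{-1}(c^\star)\in B_k(1)$.*

*(b) On the undithered test, $A_N(N(U))=U$ almost surely.*

*(c) Consider any randomized algorithm that knows the law of $N$, evaluates $N$ at most $\varepsilon^{-1/k}/20$ times, and calls $A_N$ finitely often. Its output $w$ satisfies $\|w-u^\star\|_0>\varepsilon$ with probability at least $3/8$.*

See Appendix B.4 for the proof.

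Part (c) also applies to algorithms that never call the program. The logarithmic count in Theorem 1 is therefore due to the tested program and cannot be achieved by the corrector alone.

## 4 Applications to PDE tasks

We verify the assumptions for periodic versions of the equations studied by Li and Mou, and for a boundary value problem. Appendix A defines the spaces.

**Proposition 2.** *The following equations satisfy the conditions of Section 2 and Assumptions 1 and 3. Assumption 2 holds as indicated.*

| Equation | Domain | Assumption 2 |
|---|---|---|
| Navier–Stokes | $\mathbb T^d$, $d=2,3$ | every $\bar u$ and $\rho$ |
| Vlasov–Poisson–Fokker–Planck | $\mathbb T^d\times\mathbb R^d$, $d\leq3$ | every $\bar u$ and $\rho$ |
| Euler | $\mathbb T^d$, $d=2,3$ | not claimed |
| Vlasov–Poisson | $\mathbb T^d\times\mathbb R^d$, $d\leq3$ | not claimed |
| $-\nabla\cdot(a(x)\nabla u)+u^3=f$, Dirichlet data | smooth and bounded, $d\leq3$ | every $\bar u$, small $\rho$ |

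*For the kinetic equations, $\Phi$ may consist of the electric field and the raw velocity moments through order three, in the uniform norm.*

See Appendix B.5 for the proof.

Theorem 2 applies to every row. For the first two rows, Theorem 1 needs no relation between the generator and the target.

**Corollary 1.** *Consider Navier–Stokes with any positive viscosity, or Vlasov–Poisson–Fokker–Planck with any positive collision rate, on any finite time interval. Fix $s\geq36$ and any $Q,\delta,R,\alpha$. For all sufficiently small $\varepsilon$, every numerical solver program that passes with probability at least $\alpha$ can be corrected to solve every problem in $N(B_{s+36}(R))$ to accuracy $\varepsilon$. The expected number of calls is at most $\frac4\alpha\lceil4\log(1/\varepsilon)\rceil$.*

*Proof.* Take $\bar u=0$ and choose $\rho\geq R$ with $\mathbb P(\|U\|_1>\rho)\leq\alpha/2$. Apply Theorem 1 with $\alpha/2$. ∎

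The corollary concerns problems that have smooth solutions, so it needs no global regularity result in three dimensions.

## 5 Related work

**Manufactured problems.** Hasani and Ward (2024) use manufactured pairs to train neural operators. Li and Mou (2026) introduce learned generators and perturbations for PDE agents, and our test follows their design. The closest theory is that of Liu et al. (2026), who retrain a model along a path from manufactured to target inputs. Algorithm 2 also uses such a path, but it calls a fixed, possibly discontinuous program only near the manufactured end. Linghu and Wang (2026) detect shortcuts by inspecting and rerunning code. Certificates such as those of Dovelos (2026) bound the error of individual outputs, whereas we derive consequences from a test score.

**Self-correcting programs.** The idea of hiding an input among random test inputs is due to work on random self-reducibility and self-correction (Lipton, 1991; Blum et al., 1993). For a linear operator, it gives the corrector $A(c^\star+N(U))-U$. Ar et al. (1993) check approximate linear algebra, Arora et al. (2022) use Gaussian self-correction for real polynomials, and Asadi et al. (2022) handle small success probabilities for algebraic problems. Extrapolation from a short random segment, as in Algorithm 2, was used for the permanent by Aaronson and Arkhipov (2011). These results rely on algebraic identities or polynomial structure, which a nonlinear PDE solution map generally lacks. Proposition 1 supplies the replacement.

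**Analytical tools.** The outer loop of Algorithm 1 is defect correction (Stetter, 1978), and Assumption 2 is modeled on affine-invariant Newton conditions (Deuflhard and Heindl, 1979). Filters as in (1) are standard in Nash–Moser theory. The proof of Proposition 1 uses a finite-dimensional case of the Gaussian change of variables studied by Ramer (1974). The proof of Theorem 3 combines the classical singularity of rescaled Gaussian measures (Bogachev, 1998) with a standard rotation-invariance argument for matrix–vector queries. The energy method in Appendix B.5 follows Kato (1972).

## 6 Discussion

A manufactured score can guarantee accuracy on physical problems, with no reference solves and no assumption on how the program works. The guarantee concerns the program together with its corrector.

The results are asymptotic and count exact operations on functions. They require many derivatives, and we have not optimized the exponents. The threshold $\varepsilon_0$ depends on stability constants and deteriorates as the viscosity in Corollary 1 decreases. We do not claim that Algorithm 1 beats specialized solvers on periodic domains. Our kinetic tests allow signed distributions, and we have not treated time-dependent flow with no-slip walls. We leave open whether Theorem 1 extends to equations without dissipation.

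## Appendix A. PDEs and function spaces

Each evolution equation is posed on $[0,T]$ and has the form
$$
N(u)=\big(\partial_tu-\mathcal Lu-\mathcal B(u,u),\;u(0)\big),
$$
with $\mathcal L$ linear and $\mathcal B$ bilinear. The parameter $\nu\geq0$ is the viscosity or collision rate. Setting $\nu=0$ gives Euler or Vlasov–Poisson.

### A.1 Fluid equations

Let $\mathcal H^0$ be the divergence-free fields in $L^2(\mathbb T^d)$, with Leray projection $\mathsf P$. Forcing is understood modulo gradients. Set
$$
\mathcal L=\nu\Delta,\qquad\mathcal B(a,u)=-\mathsf P(a\cdot\nabla u),\qquad\Lambda^2=1-\Delta.
$$

### A.2 Kinetic equations

Write the distribution as $F=\omega u$, where $\omega=(1+|\mathbf v|^2)^{-1}$, and put $\chi=\nabla_{\mathbf v}\log\omega$. The electric field is $E[u]=-\nabla_x\phi$, where $-\Delta_x\phi$ equals $\int\omega u\,d\mathbf v$ minus its spatial mean. Let $\mathcal H^0=L^2(\mathbb T^d\times\mathbb R^d)$. For a temperature $T_{\mathrm v}>0$, set
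$$
\mathcal Lu=-\mathbf v\cdot\nabla_xu+\nu(\nabla_{\mathbf v}+\chi)\cdot\big(\mathbf vu+T_{\mathrm v}(\nabla_{\mathbf v}+\chi)u\big),
$$
$$
\mathcal B(a,u)=-E[a]\cdot(\nabla_{\mathbf v}+\chi)u,\qquad\Lambda^2=1-\Delta_x-\Delta_{\mathbf v}+|\mathbf v|^2.
$$
This is the usual Vlasov–Poisson–Fokker–Planck equation divided by $\omega$.

### A.3 Spaces

In both cases, for even $m$ let $\mathcal H^m$ have norm $\|u\|_{(m)}=\|\Lambda^mu\|_{L^2}$. Define
$$
W^m=\bigcap_{i=0}^{m/2}H^i(0,T;\mathcal H^{m-2i}),\qquad X^k=W^{12k},\qquad Y^k=W^{12k}\times\mathcal H^{12k}.
$$

For the elliptic equation, the coefficient $a$ is smooth and positive on $\overline\Omega$. We take $N(u)=(-\nabla\cdot(a\nabla u)+u^3,\,u|_{\partial\Omega})$, with $X^k=H^{3k}(\Omega)$ and $Y^k=H^{3k}(\Omega)\times H^{3k}(\partial\Omega)$.

## Appendix B. Proofs

Constants $C$ never depend on $\varepsilon$, the program or the target solution. We take $\varepsilon$ sufficiently small throughout.

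We use the Cameron–Martin theorem in the following form (Bogachev, 1998). Shift the standard Gaussian of a Hilbert space by a vector of norm $t$ in that space. The shifted law has a density with second moment $\mathrm e^{t^2}$ relative to the original law, and the total variation distance between them is at most $t/2$.

### B.1 Proof of Proposition 1

We need a bound for shifts that depend on the Gaussian itself.

**Lemma 1.** *Let $\xi$ be standard normal in $\mathbb R^m$. If $\Gamma:\mathbb R^m\to\mathbb R^m$ has supremum norm and Lipschitz constant at most $t\leq1/2$, then the laws of $\xi+\Gamma(\xi)$ and $\xi$ are within total variation distance $\sqrt{2mt}$.*

See Appendix B.1.1 for the proof.

*Proof of Proposition 1.* For $x\in B_{s-1}(L)$, put $H(x)=h(v+\delta x,r(x))$. Apply Assumption 1(iii) with $k=s-3$. As a map from $B_{s-1}(L)$ into $X^{s-3}$, $H$ has supremum norm and Lipschitz constant at most $C\delta\theta^{-13}$. This gives the last bound in (4).

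We first absorb the low frequencies. Let $n=\theta^3$, and let $\pi$ be the nearest-point map from $X^{s-1}$ onto $B_{s-1}(L)$, which is $1$-Lipschitz. Define
$$
\Gamma(x)=\delta^{-1}J_nH(\pi x),\qquad\gamma'=\gamma+\Gamma(\gamma).
$$
By (1), the map $\Gamma:X^{s-1}\to X^s$ has supremum norm and Lipschitz constant at most $Cn^3\theta^{-13}=C\theta^{-4}$. It takes values in the range of $J_n$, whose dimension is at most $C\theta^3$.

Choose an orthonormal basis of $X^s$ that begins with a basis of this range. Then $\gamma=\xi+\gamma_\perp$, where $\xi$ is standard normal on the range and independent of $\gamma_\perp$. Condition on $\gamma_\perp$ and apply Lemma 1 to $\Gamma(\cdot+\gamma_\perp)$, using $\|\cdot\|_{s-1}\leq\|\cdot\|_s$. It follows that the laws of $\gamma'$ and $\gamma$ are within distance $C\theta^{-1/2}$.

We next absorb the high frequencies. On $G$, we have $U'=U+J_nh$. By (1) and $s\geq9$,
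$$
\|U+h-U'\|_4\leq Cn^{7-s}\theta^{-13}=C\theta^{8-3s}\leq C\varepsilon^2\theta^{-1}.\tag{7}
$$
This gives the middle bound in (4). Define
$$
g=\varepsilon^{-2}\big(N(U+h)-N(U')\big)\ \text{ on }G,\qquad g=0\ \text{ off }G,\qquad\zeta'=\zeta+g.
$$
The identity in (4) holds because $N(U+h)=N(U)+r(\gamma)$. By (7) and Assumption 1(i), $\|g\|_3\leq C\theta^{-1}$.

The vector $g$ depends only on $\gamma$. Conditioning on $\gamma$ and applying the Cameron–Martin theorem shows that the laws of $(\gamma',\zeta')$ and $(\gamma',\zeta)$ are within distance $C\theta^{-1}$. Since $\zeta$ is independent of $\gamma$, the laws of $(\gamma',\zeta)$ and $(\gamma,\zeta)$ are within distance $C\theta^{-1/2}$. The triangle inequality completes the proof, and no constant depends on $\delta$. ∎

#### B.1.1 Proof of Lemma 1

The map $\mathrm{Id}+\Gamma$ is a bi-Lipschitz bijection, and its Jacobian determinant is at least $(1-t)^m$ almost everywhere. By change of variables, the KL divergence of the law of $\xi+\Gamma(\xi)$ from the law of $\xi$ equals
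$$
\mathbb E\Big[\langle\xi,\Gamma(\xi)\rangle+\tfrac12\|\Gamma(\xi)\|^2-\log\det\big(\mathrm{Id}+D\Gamma(\xi)\big)\Big]\leq t\sqrt m+\tfrac12t^2+2mt\leq4mt.
$$
Pinsker's inequality gives the claim. ∎

### B.2 Proof of Theorem 1

The set $\mathcal C$ is convex and compact in $X^1$. Hence $\Pi$ is well defined and $|\Pi y-u^\star|\leq|y-u^\star|$ for all $y\in X^1$. If the algorithm returns in step 1, then $w=u^\star$ by Assumption 1(ii).

Otherwise, condition on the history before a trial, so that $w$, $\lambda$ and $r$ are fixed. We apply Proposition 1 with both radii equal to $L$ and with the constant map $r$. Write $h=h(U,r)$.

**Each trial is accepted with probability at least $\alpha/2$.** Let $\alpha(v)$ be the probability of the event in the theorem conditional on $V=v$. For $v\in B_s(L)$, Proposition 1 shows that the event
$$
G\cap\big\{\|A(N(U')+\varepsilon^2\zeta')-U'\|_0\leq\varepsilon\big\}\cap\big\{\|U'-\bar u\|_1\leq\rho\big\}
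$$
has conditional probability at least $\alpha(v)-C\theta^{-1/2}-\mathbb P(G^c)$. Integrate over $v\in B_s(L)$ and use (5). The resulting probability is at least $3\alpha/4-C\theta^{-1/2}\geq\alpha/2$.

On this event, (4) gives $\|U-\bar u\|_1\leq2\rho$. It also shows that the answer $y$ received in step 2 satisfies $\|y-U-h\|_0\leq2\varepsilon$. Since $\widehat h-h=J_\theta(y-U-h)-(h-J_\theta h)$, the bounds in (1) give
$$
\|\widehat h-h\|_3\leq C\theta^3\varepsilon+C\theta^{6-s}\theta^{-13}\leq C\varepsilon\theta^3.
$$
Thus $\|\widehat h\|_3\leq1$. By Assumption 1(i), the residual in step 3 equals
$$
\|N(U+\widehat h)-N(U+h)\|_2\leq C\varepsilon\theta^3\leq\varepsilon\theta^4.
$$
The trial is therefore accepted.

Each round consequently uses at most $2/\alpha$ trials in expectation. A trial uses one call to $A$ and two evaluations of $N$, and each round uses one further evaluation. This proves the counts and almost sure termination.

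**Every accepted trial reduces the error.** This part uses only the checks in step 3. They imply that $h$ exists and that $U+h$ and $U+\widehat h$ lie in $B_3(2L+1)$. The residual check and Assumption 1(ii) give
$$
|\widehat h-h|\leq C\varepsilon\theta^4.
$$
Put $e=u^\star-w$. The fields $U,U+h,w,u^\star$ lie within distance $3\rho$ of $\bar u$, and
$$
N(U+h)-N(U)=\lambda\big(N(u^\star)-N(w)\big).
$$
Assumption 2 therefore gives $|h/\lambda-e|\leq|e|/2$. By Assumption 1(i), (2) and $\|e\|_k\leq2R$,
$$
\lambda^{-1}=\delta^{-1}\theta^{13}\|N(u^\star)-N(w)\|_{s-2}\leq C\theta^{13}\|e\|_s\leq C\theta^{13}|e|^{1-s/k}.
$$
Hence the error $e^+$ after step 4 satisfies
$$
|e^+|\leq\tfrac12|e|+C\varepsilon\theta^{17}|e|^{1-s/k}.\tag{8}
$$

Suppose $k=s+36$, and put $\mathcal E=\max\{|e|,c_0\varepsilon\}$. Since $s/k\geq1/2$, the last term in (8) is at most
$$
C\theta^{17}\varepsilon^{1-s/k}\,\mathcal E=C\theta^{17-36s/k}\,\mathcal E\leq C\theta^{-1}\mathcal E\leq\mathcal E/4.
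$$
Thus the next value of $\mathcal E$ is at most $\max\{3\mathcal E/4,c_0\varepsilon\}$. The initial value is bounded and $4\log(4/3)>1$. After $\lceil4\log(1/\varepsilon)\rceil$ rounds, we therefore have $|e|\leq c_0\varepsilon$, and so $\|e\|_0\leq\varepsilon$.

If $k=s$, iterating (8) directly gives $\|e\|_0\leq C\varepsilon\theta^{17}\leq\varepsilon^{1-18/s}$. ∎

### B.3 Proof of Theorem 2

Let $\beta(x)$ be the probability of failing the test when the generated field equals $x$. We can write
$$
v+\delta\gamma=V+\delta\big(\gamma+(v-V)/\delta\big),
$$
and by (6) the shift has norm at most one in $X^s$. The Cameron–Martin theorem and Cauchy–Schwarz give $\beta(v)\leq\sqrt{\mathrm e\,\beta(V)}$. Jensen's inequality then yields
$$
\mathbb E\beta(v)\leq2\sqrt\beta.\tag{9}
$$

Choose $L$ with $\mathbb P(G^c)\leq\eta/2$, and condition on $(u^\star,v)$. For $1\leq i\leq p$, define
$$
r_i(x)=z_i\big(N(u^\star)-N(v+\delta x)\big),\qquad x\in B_{s-1}(L).
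$$
By (6) and Assumption 1(i), the supremum norm and Lipschitz constant of $r_i$, as a map into $Y^{s-2}$, are at most $Cz_i\delta\leq\delta\theta^{-13}$. The $i$th query is $N(U)+r_i(\gamma)+\varepsilon^2\zeta$, so Proposition 1 applies to it.

Write $r=c^\star-N(U)$. By (4), the conditional probability that $G$ occurs and
$$
\big\|y_i-\Phi\big(U+h(U,z_ir)\big)\big\|_{\mathcal Z}\leq2\varepsilon\tag{10}
$$
fails is at most $\beta(v)+C\theta^{-1/2}$. A union bound and (9) show that $G$ and all $p$ inequalities (10) hold with probability at least $1-2p\sqrt\beta-\eta$. Inequality (10) is trivial for $i=0$.

On this event, $U$ is bounded in $X^{k_p}$ and $\|r\|_{k_p}\leq C\delta$. For small $\delta_0$, Assumption 3 applies and gives a polynomial $q$. Injectivity of $N$ on $X^3$ gives $U+h(U,r)=u^\star$. The polynomial $P(z)=\Phi(U+q(z))$ therefore satisfies
$$
\|P(1)-\Phi u^\star\|_{\mathcal Z}\leq C\delta^{p+1},\qquad\|y_i-P(z_i)\|_{\mathcal Z}\leq2\varepsilon+C(\theta^{-14}\delta)^{p+1}.
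$$
The nodes lie in $[0,1]$ and are at least $\theta^{-14}$ apart. Each Lagrange weight at $z=1$ thus has absolute value at most $\theta^{14p}$. Interpolation reproduces $P$, so
$$
\|\widehat y-\Phi u^\star\|_{\mathcal Z}\leq C\theta^{14p}\big(\varepsilon+\theta^{-14(p+1)}\delta^{p+1}\big)+C\delta^{p+1}\leq C\big(\varepsilon^{1-14p/s}+\delta^{p+1}\big).\qquad∎
$$

### B.4 Proof of Theorem 3

The operator below marks each manufactured problem in a way that the program can check and a corrector cannot forge.

**The operator.** Let $n=\lfloor(4\varepsilon)^{-1/k}/2\rfloor$. Write a sequence as $(x,y)$, where $x\in\mathbb R^n$ contains coordinates $n+1,\dots,2n$ and $y$ contains the others. Let $O$ be a Haar orthogonal $n\times n$ matrix. Independently, let $g$ be the centered Gaussian field on $\mathbb R^n$ with covariance $\exp(-\|x-x'\|^2)$. For a constant $a>0$, set
$$
\varphi(x)=a\,\mathrm e^{-\|x\|^2}g(x),\qquad N(x,y)=\big(Ox,\ \mathrm e^{\varphi(x)}y\big).
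$$
Almost surely, $\varphi$ has bounded derivatives through order two. Fix a small $\iota>0$ depending only on $\rho$. Choose $a$ so that the event
$$
\mathcal G=\big\{\varphi,\ \nabla\varphi\text{ and }\nabla^2\varphi\text{ are everywhere bounded in norm by }\iota\big\}
$$
has positive probability. We draw $N$ conditionally on $\mathcal G$.

On $X^j$, the maps $(x,y)\mapsto(O^{\pm1}x,y)$ have norm at most $2^j$. Hence $N$ and $N^{-1}$ have first and second derivatives bounded on bounded sets of $X^j$, uniformly in $n$. This gives Assumption 1(i) and (ii). Part (iii) follows from
$$
h(u,r)=N^{-1}(N(u)+r)-u=\int_0^1DN^{-1}\big(N(u)+tr\big)\,r\,dt.
$$

For Assumption 2, take $|\cdot|=\|\cdot\|_0$. Up to a linear isometry, $N$ equals $\mathrm{Id}+\Psi$, where $\Psi(x,y)=(0,(\mathrm e^{\varphi(x)}-1)y)$. For small $\iota$, this map is $\frac15$-Lipschitz in $\|\cdot\|_0$ on $B_1(3\rho)$. Put $e=u'-u$ and $z=\lambda^{-1}(U'-U)-e$. The hypothesis of Assumption 2 gives $|z|\leq\frac15|z+e|+\frac15|e|$, and hence $|z|\leq\frac12|e|$.

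Take $c^\star=(b,0)$, where $b$ has Euclidean norm $4\varepsilon$. Then $u^\star=(O^{-1}b,0)$ and $\|u^\star\|_k\leq4\varepsilon(2n)^k\leq1$. This proves (a).

**The program.** Define
$$
\tau(y)=\limsup_{M\to\infty}\frac1M\sum_{2n<i\leq M}i^{2s}y_i^2.
$$
Let $A_N(c)$ equal $(x,y)=N^{-1}(c)$ if $\tau(y)=\delta^2$, and zero otherwise. For a test solution, $i^sU_i=i^sV_i+\delta g_i$, where $(i^sV_i)$ is square summable and the $g_i$ are independent standard normals. The law of large numbers proves (b).

**Calls to the program give no information.** Fix the algorithm's random seed. We may reveal both $Ox_i$ and $\varphi(x_i)$ whenever it evaluates $N$ at $(x_i,y_i)$. On a query $c=(c_1,c_2)$, the program returns zero unless
$$
\tau(c_2)=\delta^2\exp\big(2\varphi(O^{-1}c_1)\big).\tag{11}
$$
Consider a simulated program that answers as $A_N$ does if $c_1=Ox_i$ for an earlier evaluation, and returns zero otherwise. The algorithm can compute these answers itself.

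Run the algorithm with the simulated program, at first without conditioning on $\mathcal G$. Condition on $O$ and on the history before a query with $O^{-1}c_1\notin\{x_i\}$. The covariance of $\varphi$ is strictly positive definite, and only finitely many of its values have been observed. Hence $\varphi(O^{-1}c_1)$ has a nondegenerate Gaussian law, and (11) has probability zero. The real and simulated runs therefore agree almost surely. This remains true after conditioning on $\mathcal G$.

**Evaluations of $N$ do not suffice.** Fix $\varphi$, which is independent of $O$. The algorithm now learns only $m\leq n/8$ products $Ox_i$. By orthogonalizing and padding, we may assume that $m$ is fixed and the queries are orthonormal.

Given any history, $O$ is a uniformly random isometry from the orthogonal complement of the queries to that of the replies. The replies therefore span a uniformly random $m$-dimensional subspace. Write $b=b_\parallel+b_\perp$ relative to this subspace. Then $\mathbb E\|b_\parallel\|^2\leq\|b\|^2/8$. By Markov's inequality, $\|b_\perp\|^2\geq\|b\|^2/2>\varepsilon^2$ with probability at least $3/4$.

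Given the full history, $O^{-1}b_\parallel$ is known, while $O^{-1}b_\perp$ is a symmetric random vector of length $\|b_\perp\|$. Any estimate of $O^{-1}b$ thus has error at least $\|b_\perp\|$ with conditional probability at least $1/2$. This proves (c). ∎

### B.5 Proof of Proposition 2

We treat the four evolution equations together, and the elliptic equation last.

**Filters.** Extend a function from $[0,T]$ to a larger time circle by Seeley's (1964) extension and a cutoff. This one linear operator is bounded on every $H^i(0,T;\mathcal H^m)$. On the circle, with time frequency $\tau$, the norm of $W^{12k}$ is equivalent to the $L^2$ norm with multiplier $(|\tau|+\Lambda^2)^{6k}$.

Define $J_n$ by keeping the modes with $|\tau|+\Lambda^2\leq n^{1/6}$ and restricting to $[0,T]$. Counting Fourier and Hermite modes gives rank at most $Cn^{(1+3d/2)/6}\leq Cn$. This proves (1). The same count shows that $Y^3\subset Y^2$ is Hilbert–Schmidt.

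**Spatial estimates.** Let $\nabla$ mean $\nabla_x$ for fluids and $\nabla_{\mathbf v}$ for kinetic equations. We claim that, for even $m\geq4$,
$$
\|\mathcal Lu\|_{(m)}\leq C\|u\|_{(m+2)},\qquad\|\mathcal B(a,u)\|_{(m)}\leq C\|a\|_{(m)}\|u\|_{(m+2)},\tag{12}
$$
$$
\langle\mathcal Lu+\mathcal B(a,u),u\rangle_{(m)}\leq C\big(1+\|a\|_{(m)}\big)\|u\|_{(m)}^2-C^{-1}\nu\|\nabla\Lambda^mu\|_{L^2}^2,\tag{13}
$$
$$
|\langle\mathcal B(a,u),z\rangle_{(m)}|\leq C\|a\|_{(m)}\|u\|_{(m)}\big(\|z\|_{(m)}+\|\nabla\Lambda^mz\|_{L^2}\big).\tag{14}
$$

A *word* is a product of the operators $\partial_{x_i}$ and, in the kinetic case, $\partial_{\mathbf v_i}$ and multiplication by $\mathbf v_i$. By Fourier–Hermite expansion, $\|u\|_{(m)}$ is equivalent to the sum of $\|Pu\|_{L^2}$ over words $P$ of length $|P|\leq m$.

Let $b=a$ for fluids and $b=E[a]$ for kinetic equations. Then $b$ depends only on $x$, and $\nabla\cdot b=0$. Also $\|b\|_{H^m}\leq C\|a\|_{(m)}$, where the kinetic case uses $\omega\in L^2(\mathbb R^d)$. The Leray projection is orthogonal and commutes with $\Lambda$, so it does not affect the estimates. The functions $\chi$ and $\mathbf v\cdot\chi$ are bounded with all their derivatives.

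For a multi-index $j$ and a word $P$ with $|j|,|P|\leq m$ and $|j|+|P|\leq m+1$, we have
$$
\|(\partial_x^jb)\,Pu\|_{L^2}\leq C\|a\|_{(m)}\|u\|_{(m)}.\tag{15}
$$
Indeed, either $|j|\leq m-2$ or $|P|\leq2\leq m-2$. The embedding $H^2(\mathbb T^d)\subset L^\infty$ applies to the corresponding factor, with values in $L^2_{\mathbf v}$ when needed.

The bounds (12) follow from (15) and the Leibniz rule. For (13), commute $\Lambda^m$ through $\mathcal L$ and $b\cdot\nabla$. The first commutator is a sum of words of length at most $m$ with bounded coefficients. The second is a sum of terms covered by (15), as is the term containing $b\cdot\chi$. Integration by parts shows that the leading transport term vanishes and that the leading term of $\mathcal L$ gives the dissipation plus $O(\|u\|_{(m)}^2)$. For (14), write $b\cdot\nabla u=\nabla\cdot(bu)$, commute $\nabla$ with $\Lambda^m$, integrate by parts, and use (15).

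**The linearized equation.** For even $m\geq4$, let $S^m$ have norm
$$
\|u\|_{S^m}=\max_{m-2i\geq4}\|\partial_t^iu\|_{L^\infty(0,T;\mathcal H^{m-2i})}.
$$
Then $W^{m+2}\subset S^m\subset W^{m-4}$. By (12), $\mathcal B$ is bounded from $S^m\times S^{m+2}$ to $S^m$, and $\partial_t$ and $\mathcal L$ are bounded from $S^{m+2}$ to $S^m$. This proves Assumption 1(i).

The inclusion $X^1\subset S^{10}$ controls three velocity weights, two spatial derivatives and one time derivative simultaneously. Together with $\omega\in L^2$, this proves the claim about $\Phi$.

Put $N'_az=(\partial_tz-\mathcal Lz-\mathcal B(a,z)-\mathcal B(z,a),\,z(0))$. Since $N$ is quadratic,
$$
N(u')-N(u)=N'_{(u+u')/2}(u'-u).\tag{16}
$$
For $r=(f,g)$, write $\|r\|_{[m]}=\|f\|_{S^m}+\|g\|_{(m)}$. If $m\geq6$ and $a$ is bounded in $S^{m+2}$, then $N'_az=r$ has a solution with
$$
\|z\|_{S^m}\leq C\|r\|_{[m]}.\tag{17}
$$
To see this, apply (12), (13) and Gronwall's inequality to Galerkin approximations in the eigenfunctions of $\Lambda$. They converge along a subsequence to a solution obeying the bound in $L^\infty(0,T;\mathcal H^m)$. Each time derivative is then bounded inductively from the equation, at the cost of two units of $m$. The energy estimate in $\mathcal H^4$ gives uniqueness in $S^6$. Equations (16) and (17) with $m=16$ prove Assumption 1(ii).

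**Assumption 1(iii).** Take $m=12k+6$. The equation for $h$ is $N'_uh=r+(\mathcal B(h,h),0)$. By (12) and (13), its Galerkin approximations satisfy
$$
\frac d{dt}\|h\|_{(m)}\leq C\|h\|_{(m)}+C\|h\|_{(m)}^2+\|f\|_{(m)},\qquad\|h(0)\|_{(m)}\leq\|g\|_{(m)}.
$$
For small $r$, they stay below $C\|r\|_{[m]}$ throughout $[0,T]$. Compactness gives a solution, and the equation bounds its time derivatives as before. Thus $\|h\|_{S^m}\leq C\|r\|_{[m]}$.

If $h'$ corresponds to $(u',r')$, then (16) gives
$$
N'_{u'+(h+h')/2}(h-h')=r-r'+\big(\mathcal B(u-u',h)+\mathcal B(h,u-u'),\,0\big).
$$
Apply (17) with $m-2$ in place of $m$. Since $S^{m-2}\subset X^k$, this is the required estimate.

**Assumption 3.** Take $k_p=p+4$ and $r_0\leq1$. Define $h_1,\dots,h_p$ by
$$
N'_uh_1=r,\qquad N'_uh_i=\Big(\sum_{j=1}^{i-1}\mathcal B(h_j,h_{i-j}),\,0\Big)\quad(i\geq2).
$$
Start from $m=12k_p-4$ in (17). Each further step lowers $m$ by two, so $\|h_i\|_3\leq C\|r\|_{k_p}^i$ for all $i\leq p$. For $q(z)=\sum_{i=1}^pz^ih_i$, the terms of degree at most $p$ cancel in $N(u+q(z))-N(u)-zr$. Its $Y^2$ norm is therefore at most $C(z\|r\|_{k_p})^{p+1}$. Assumption 1(ii) gives the claim.

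**Assumption 2 for $\nu>0$.** Put $a=(U+U')/2$, $a'=(u+u')/2$, $e=u'-u$ and $z=\lambda^{-1}(U'-U)-e$. By (16),
$$
N'_az=\big(\mathcal B(a-a',e)+\mathcal B(e,a-a'),\,0\big).
$$
Apply (12)–(14) with $m=4$, using $\|a-a'\|_1\leq6\rho$, and absorb $\|\nabla\Lambda^4z\|_{L^2}$ into the dissipation. This gives
$$
\frac d{dt}\|z\|_{(4)}^2\leq C_1\|z\|_{(4)}^2+C_2\rho^2(1+\nu^{-1})\|e\|_{(4)}^2,\qquad z(0)=0.
$$
Define
$$
|u|^2=\int_0^T\mathrm e^{-\mu t}\|u(t)\|_{(4)}^2\,dt,\qquad\mu=C_1+4C_2\rho^2(1+\nu^{-1}).
$$
This norm has the required bounds in terms of $\|\cdot\|_0$ and $\|\cdot\|_1$. Multiplying the differential inequality by $\mathrm e^{-\mu t}$ and integrating yields $(\mu-C_1)|z|^2\leq C_2\rho^2(1+\nu^{-1})|e|^2$. Hence $|z|\leq|e|/2$.

**The elliptic equation.** Sobolev extension to a torus, followed by truncation at frequency $n^{1/3}$, gives (1). The inclusion $Y^3\subset Y^2$ is Hilbert–Schmidt because $3>d/2$.

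For $m\geq2$, $N$ is a continuous polynomial map from $H^m(\Omega)$ to $H^{m-2}(\Omega)\times H^{m-1/2}(\partial\Omega)$. This gives Assumption 1(i). Moreover,
$$
N(u')-N(u)=\big(-\nabla\cdot(a\nabla e)+\sigma e,\ e|_{\partial\Omega}\big),\qquad e=u'-u,\quad\sigma=u^2+uu'+u'^2\geq0.
$$
By coercivity and elliptic regularity, these linear operators are isomorphisms whose inverses are uniformly bounded for $u,u'$ in bounded sets. This proves Assumption 1(ii).

Taking $u=u'$ gives the same bound for the inverse of the derivative of $N$. The inverse function theorem therefore gives local inverses on balls of uniform radius, with bounded derivatives of every order. The integral formula for $h$ in Appendix B.4 gives Assumption 1(iii), and Taylor's theorem gives Assumption 3.

Finally, let $\Sigma=U^2+UU'+U'^2$ and $z=\lambda^{-1}(U'-U)-e$. Under the hypothesis of Assumption 2, $z$ vanishes on the boundary and satisfies
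$$
-\nabla\cdot(a\nabla z)+\Sigma z=(\sigma-\Sigma)e.
$$
Thus $\|z\|_{L^2}\leq C\rho(\|\bar u\|_1+\rho)\|e\|_{L^2}$. Assumption 2 holds with the $L^2$ norm when $\rho$ is small. ∎
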